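# Strong consistency and optional stopping for goodness of fit Bayes factors

Claude

*Autonomous unpublished manuscript*

## Summary

For a simple null hypothesis, a Bayes factor has two guarantees that need no regularity of the alternative prior. It tends to infinity almost surely unless that prior charges the null, and it ever falls below $\alpha$ with probability at most $\alpha$. We determine when such guarantees hold at each point of a parametric null embedded in a nonparametric alternative. We treat smooth univariate families with regular tails, a positive Lipschitz prior density on a compact convex parameter set, and an interior true value. The prior on the nonparametric component is arbitrary.

For the distribution function embedding, each guarantee (in qualitative form) holds exactly for transformation families. For the multiplicative embedding, each holds exactly for exponential families. In the second case, the evidence against a true null can reach $(\log n)^{\kappa+o(1)}$ and no more, where $\kappa$ is the sine of an angle between score spaces. Finally, for every family in our class we construct an embedding under which almost sure consistency holds, and the bound $\alpha$ holds up to an error that vanishes, uniformly in the prior, as the initial sample size grows.

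*Keywords and Phrases:* Bayes factors; Embedding; Exponential families; Goodness of fit tests; Optional stopping; Transformation families.

## 1. INTRODUCTION

Let $X_1,X_2,\dots$ be independent with density $f$, and consider testing
$$H_0: f\in\mathcal F=\{f_\eta,\ \eta\in\Theta\}\quad\text{versus}\quad H_1: f\notin\mathcal F,\qquad \Theta\subset\mathbb R^d.$$
A Bayesian test needs a prior under $H_1$. It is usual to embed $\mathcal F$ in a model $\{f_{\eta,\psi}\}$, where an infinite dimensional *shape* $\psi$ describes the departure from $f_\eta$. Two constructions are standard, both with a function $\psi=g$ as shape.

- *Distribution function embedding* (Verdinelli and Wasserman, 1998; Berger and Guglielmi, 2001; Rousseau, 2007):
$$f_{\eta,g}(x)=f_\eta(x)\,g(F_\eta(x)).\tag{1}$$
- *Multiplicative embedding* (see Lenk, 2003):
$$f_{\eta,g}(x)=f_\eta(x)g(x)\Big/\int f_\eta\, g.\tag{2}$$

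With a prior density $\pi_0$ for $\eta$ and a prior $\pi_1$ for $\psi$, the Bayes factor is
$$B_n=\frac{\int\prod_{i\le n} f_\eta(X_i)\,\pi_0(\eta)\,d\eta}{\iint\prod_{i\le n} f_{\eta,\psi}(X_i)\,\pi_0(\eta)\,d\eta\,d\pi_1(\psi)}.$$

If $\mathcal F$ is a single density, $1/B_n$ is a martingale under the null. Then $B_n\to\infty$ almost surely for every prior that does not charge the null (Dass and Lee, 2004), and $P(\inf_nB_n\le\alpha)\le\alpha$ (Ville, 1939). In particular one cannot sample until a true null is rejected; see Kadane, Schervish and Seidenfeld (1996). For a composite null, the same argument gives consistency only for almost every $\eta$, and the bound only on average over $\pi_0$.

Consistency at a given $\eta$ has been proved under conditions on the prior, typically on its contraction rate and on the mass of small neighbourhoods. See Ghosal, Lember and van der Vaart (2008), McVinish, Rousseau and Mengersen (2009), Hairault, Robert and Rousseau (2022), and the review by Chib and Kuffner (2016). For group models with right Haar priors, the Bayes factor is a likelihood ratio of invariants (Berger, Pericchi and Varshavsky, 1998). It is then valid under optional stopping (Hendriksen, de Heide and Grünwald, 2021; Pérez-Ortiz et al., 2024).

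Our starting point is Rousseau (2007). She argues that the merit of (1) is to bring all null values back to one problem, that of the uniform shape. She shows that $B_n$ is inconsistent if $\pi_1$ charges the shapes that reproduce the true density, and suggests that this is nearly the only obstruction. We ask whether an embedding really gives a parametric null the two guarantees of a simple one.

The answer is geometric. Each shape traces a $d$-dimensional *sheet* $\{f_{\eta,\psi}\}_\eta$. If sheets can cross $\mathcal F$ at an angle, the law of the iterated logarithm lets some priors produce unbounded evidence against a true null. The absence of such crossings forces a group structure for (1) and an exponential structure for (2). For multiplicative constructions we show that crossings are the only obstruction. We do so by dominating $1/B_n$, up to a factor governed by the angles, by the likelihood ratio martingale of a simple null. This requires neither invariance nor any smoothness or entropy condition on $\pi_1$.

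Section 2 gives the two characterizations. Section 3 constructs an embedding without crossings for every family satisfying our assumptions. Section 4 is a discussion, and the main proofs are in Section 5.

## 2. DOES EMBEDDING MAKE A PARAMETRIC NULL BEHAVE LIKE A SIMPLE ONE?

### 2.1. Notations and context

The Bayes factors are unchanged by a smooth increasing transformation of the observations, so we take the sample space to be $\mathbb R$. Let $\Theta$ be open and convex, $\ell_\eta=\log f_\eta$ and $s_\eta=\nabla_\eta\ell_\eta$. We assume throughout:

- **(R1)** The map $(\eta,x)\mapsto\ell_\eta(x)$ is $C^\infty$, the model is identifiable, and the Fisher information is nonsingular.
- **(R2)** Locally uniformly in $\eta$, each partial derivative of $\ell$ in $(\eta,x)$ grows at most polynomially in $x$, and $\operatorname{sign}(x)\,\partial_x\ell_\eta(x)\le -c<0$ for large $|x|$.

These conditions hold for the normal and logistic families. They hold for the Student, gamma and beta families after the substitutions $x=\sinh y$, $x=\log(1+e^y)$ and $x=1/(1+e^{-y})$ respectively.

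The density $\pi_0$ is supported on a compact convex set $K\subset\Theta$, on which it is positive and Lipschitz. The true value $\eta_0$ is interior to $K$, and $f_0,F_0,P_0$ refer to it. In (1), $g$ is any density on $[0,1]$. In (2), $g$ is any positive function with $\int g\sup_{\eta\in K}f_\eta<\infty$, which includes all bounded positive $g$. Shapes are jointly measurable in $(\psi,x)$.

Let $F_{\eta,\psi}$ be the distribution function of $f_{\eta,\psi}$. It is continuous in $\eta$ for the supremum norm. Hence
$$\delta(\psi)=\min_{\eta\in K}\|F_{\eta,\psi}-F_0\|_\infty$$
vanishes exactly when the sheet of $\psi$ contains $f_0$. We study two properties.

- **(SC)** *Strong consistency.* For every $\pi_1$ with $\pi_1(\delta=0)=0$, we have $B_n\to\infty$ $P_0$-almost surely.
- **(OS)** *Control under optional stopping.* $\displaystyle\lim_{\alpha\downarrow0}\ \sup_{\pi_1}P_0\big(\inf_nB_n\le\alpha\big)=0$.

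For quantitative statements, put
$$L=\limsup_{n\to\infty}\frac{\log(1/B_n)}{\log\log n}.$$
For $a\ge0$, let $\mathcal P_a$ be the set of priors with $\pi_1(\delta=0)=0$ and $\pi_1(\delta\le\varepsilon)=O((\log 1/\varepsilon)^{-a})$ as $\varepsilon\to0$. Thus $\mathcal P_0$ is the class in (SC).

Define
$$\xi_\eta=-\frac{\nabla_\eta F_\eta}{f_\eta},\qquad
\sigma_\eta=\begin{cases}-(f_0\,\xi_\eta)'/f_0&\text{for (1)},\\ s_\eta-P_0s_\eta&\text{for (2)}.\end{cases}$$
The vector $\sigma_\eta$ is the formal score of the sheet that passes through $f_0$ at parameter value $\eta$, and $\sigma_{\eta_0}=s_{\eta_0}$. Its components span a $d$-dimensional subspace of $L^2(P_0)$. Let $\Pi_\eta$ be the orthogonal projection on this subspace, and set
$$\theta(\eta)=\sup_{\|\varphi\|\le1}\big(\|\Pi_\eta\varphi\|^2-\|\Pi_{\eta_0}\varphi\|^2\big),\qquad \kappa=\max_{\eta\in K}\theta(\eta)\in[0,1].$$
The number $\theta(\eta)$ is the sine of the largest principal angle between the two subspaces. It vanishes only if they coincide.

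We shall use one elementary fact several times. Suppose a family of $C^1$ functions $\phi_i$ on $\Theta$ separates points, and its gradients span $\mathbb R^d$ everywhere. Then on each compact set a finite subfamily satisfies
$$\max_i|\phi_i(\eta)-\phi_i(\eta')|\ge c|\eta-\eta'|.\tag{3}$$
This follows from the inverse function theorem near the diagonal and from compactness elsewhere.

### 2.2. The distribution function embedding

We call $\mathcal F$ a *transformation family* if the space $\mathfrak g_\eta$ spanned by the components of $\xi_\eta$ does not depend on $\eta\in\Theta$. This is the infinitesimal form of the requirement that the maps $F_{\eta'}^{-1}\circ F_\eta$ form a local group.

**Theorem 1** *Assume (R1)–(R2) and consider the embedding (1).*

*(i) The following statements are equivalent:*

- *(a) (SC) holds for all $K,\pi_0,\eta_0$;*
- *(b) (OS) holds for all $K,\pi_0,\eta_0$;*
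- *(c) $\mathcal F$ is a transformation family.*

*Under (c), $P_0(\inf_nB_n\le\alpha)\le C\alpha$, with $C$ independent of $\pi_1$ and $\alpha$.*

*(ii) Fix $K,\pi_0,\eta_0$ and $a\ge0$. Every $\pi_1\in\mathcal P_a$ gives $L\le1-a$ almost surely, and some $\pi_1\in\mathcal P_a$ gives $L\ge\kappa-a$ almost surely. Moreover $\kappa>0$ unless $\mathfrak g_\eta$ is constant on $K$.*

The proof is given in Section 5.6. That (c) implies (b) is a version, for proper priors, of the invariance results cited above. The contribution is the converse and part (ii).

**Remark 1.** For $d=1$, (c) is the factorization found by Lindley (1958) in his study of when a fiducial distribution is a posterior. In general the common space $\mathfrak g$ is a Lie algebra of vector fields (Section 5.6). If $f_\eta(x)$ is jointly real analytic, Lie's classification (Olver, 1995, Chapter 2) gives $d\le3$. The fields are then locally spanned by the first $d$ of $\partial_x$, $x\partial_x$, $x^2\partial_x$ in a suitable coordinate. So (a) and (b) fail for every such family with four or more parameters.

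**Example 1 (Location-scale and gamma families).** A location-scale family has $\mathfrak g=\operatorname{span}(1,x)$, so (SC) and (OS) hold.

For the gamma family with shape $p$ and rate $\lambda$, in its usual coordinate, the rate component of $\xi$ is proportional to $x$. The shape component $\xi_p$ is equivalent to $-x\log x/p$ at $0$ and to $\log x/\lambda$ at infinity. Suppose $\xi_{p'}=A\xi_p+A'x$ at a fixed $\lambda$. The behaviour at infinity gives $A'=0$ and $A=1$, and the behaviour at $0$ then gives $p=p'$. Hence $\kappa>0$ for every $K$ and $\eta_0$.

### 2.3. The multiplicative embedding

**Theorem 2** *Assume (R1)–(R2), consider the embedding (2), and fix $K,\pi_0,\eta_0$.*

*(i) For each $a\ge0$, every $\pi_1\in\mathcal P_a$ gives $L\le\kappa-a$ almost surely, and some $\pi_1\in\mathcal P_a$ gives $L=\kappa-a$ almost surely.*

*(ii) Each of (SC), (OS) and $\kappa=0$ is equivalent to the statement that $\{f_\eta,\eta\in K\}$ is contained in a $d$-dimensional exponential family.*

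The proof is given in Section 5.5.

**Remark 2.** The critical prior mass for an $\varepsilon$-neighbourhood is therefore $(\log1/\varepsilon)^{-\kappa}$. Any larger exponent than $\kappa$ guarantees strong consistency, and no smaller one does. For $d=1$, $\theta(\eta)=\gamma I^{1/2}|\eta-\eta_0|+o(|\eta-\eta_0|)$, where $I$ is the Fisher information and $\gamma$ is the statistical curvature of Efron (1975).

**Example 2 (Cauchy location).** With $t=\eta-\eta_0$, a residue computation gives $\operatorname{Var}_0s_\eta=2/(4+t^2)$ and $\operatorname{Cov}_0(s_\eta,s_{\eta_0})=2(4-t^2)/(4+t^2)^2$. Hence
$$\theta(\eta)^2=1-\frac{4(4-t^2)^2}{(4+t^2)^3},$$
and $\kappa=1$ as soon as $K$ contains $\eta_0+2$ or $\eta_0-2$. The Cauchy family has (SC) and (OS) under (1) but not under (2). For the gamma family it is the reverse.

**Corollary 3** *For either embedding, suppose $\kappa>0$. There is a prior $\pi_1$, none of whose sheets meets $\mathcal F$, such that $\liminf_nB_n=0$ $P_\eta$-almost surely for every $\eta$ in a dense $G_\delta$ subset of the interior of $K$. The same conclusion on $B_n$ holds for every prior that dominates a positive multiple of $\pi_1$.*

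*Proof of Corollary 3.* By Theorems 1 and 2, $\kappa>0$ at every interior $\eta_0$. Mix the priors of Lemma 8 below, with $a=0$, over a countable dense set of $\eta_0$. Since $1/B_n$ is linear in $\pi_1$, the conclusion holds on that set and passes to dominating priors. The set of all $\eta$ at which it holds is
$$\bigcap_{k,N}\bigcup_{N'}\Big\{\eta:\ P_\eta\big(\min_{N\le n\le N'}B_n<1/k\big)>1-1/k\Big\}.$$
The sets in braces are open, because $P_\eta$ is continuous in total variation. ∎

## 3. AN EMBEDDING FOR EVERY REGULAR FAMILY

Crossings occur because $g$ can undo a change in $\eta$. We prevent this by pinning finitely many probabilities, in the spirit of priors with a fixed median (Doss, 1985).

Apply (3) to the functions $\eta\mapsto F_\eta(x)$. This gives a partition of $\mathbb R$ into intervals $A_1,\dots,A_k$ such that $q(\eta)=(P_\eta(A_j))_j$ embeds a convex neighbourhood of $K$ in the open simplex. By convexity, the normal spaces of this embedding within the simplex have a smooth orthonormal frame $e_1(\eta),\dots,e_{k-1-d}(\eta)$. Put
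$$Q(\eta,v)=q(\eta)+\sum_lv_le_l(\eta),\qquad |v|\le r.$$
Choose $r$ so small that $Q$ has positive entries and is bi-Lipschitz on $K\times\{|v|\le r\}$. The *pinned embedding* has shapes $\psi=(v,g)$, with $g$ as in (2), and densities
$$f_{\eta,\psi}(x)=Q_j(\eta,v)\,\frac{f_\eta(x)g(x)}{\int_{A_j}f_\eta\, g},\qquad x\in A_j.\tag{4}$$

When $k=d+1$ there is no $v$, and (4) is just (2) normalized cell by cell. For instance, one cut point suffices for a location family and two for a location-scale family.

Call $\psi$ *trivial* if $v=0$ and $g$ is almost everywhere constant on each cell. Then $f_{\eta,\psi}=f_\eta$ for all $\eta$. Since $Q$ is injective, $\delta(\psi)=0$ only for trivial shapes.

**Theorem 4** *Assume (R1)–(R2) and consider the embedding (4).*

*(i) For every $\pi_1$ and every interior $\eta_0$, $1/B_n\to\pi_1(\psi\text{ is trivial})$ almost surely.*

*(ii) For every compact subset $K'$ of the interior of $K$ there is a constant $C$ such that, for all $N\ge2$ and $\alpha\in(0,1)$,*
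$$\sup_{\pi_1}\ \sup_{\eta_0\in K'}P_{\eta_0}\Big(\inf_{n\ge N}B_n\le\alpha\Big)\le\alpha\Big(1+C\frac{(\log N)^C}{\sqrt N}\Big)+\frac C{N^2}.$$

The proof is given in Section 5.3.

**Remark 3.** By (ii), the running minimum of the Bayes factor is an asymptotically valid $p$-value under any stopping rule that takes at least $N$ observations. It needs no calibration. Since the bound is uniform, $\pi_1$ may depend on $N$.

**Remark 4.** The alternative remains nonparametric. Its $L^1$ closure contains every density whose cell probabilities lie in the range of $Q$, and that range contains a neighbourhood of $q(K')$. The remaining densities are at a fixed Kolmogorov distance from $\{F_\eta,\eta\in K'\}$. They may be given any prior without affecting (ii), since they contribute only to the term $R$ of Section 5.1.

## 4. DISCUSSION

The view that embedding removes the nuisance parameter is exactly right for two classical kinds of model, each with its own embedding. For other regular families it can be restored by pinning.

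These are worst case statements over priors. The priors of Corollary 3 are specially constructed, and by the martingale argument of the Introduction their exceptional sets have Lebesgue measure zero. Priors in $\mathcal P_a$ with $a>1$ are strongly consistent under both (1) and (2).

For (1) we have located the worst exponent between $\kappa$ and $1$ but have not determined it. We have also not treated multivariate observations or noncompact parameter priors.

## 5. APPENDIX

### 5.1. Preliminary estimates

Constants $c,C$ do not depend on $n$ or $\psi$. They depend on $\pi_1$ only where the definition of $\mathcal P_a$ is used. We write $\tilde O(x)$ for a quantity bounded in absolute value by $Cx(\log n)^C$. Estimates are for $n\ge n_0$, with $n_0$ deterministic. For the pinned embedding, all constants are uniform in $\eta_0\in K'$.

Let $\hat F_n$ be the empirical distribution function. We use two classical inequalities.

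- *Ville:* a nonnegative martingale satisfies $P(\sup_nY_n\ge y)\le EY_1/y$.
- *DKW* (Massart, 1990): under sampling from $F$, $P(\|\hat F_n-F\|_\infty>t)\le2e^{-2nt^2}$.

**Tame functions.** Call $\varphi$ *tame* if $|\varphi|+|\varphi'|\le C(1+|x|)^C$. Derivatives of $\ell$ are tame uniformly on $K$. So are $\xi_\eta$ and its derivatives, by (R2), the formula
$$\xi_\eta(x)=\int_0^\infty s_\eta(x+w)\,e^{\ell_\eta(x+w)-\ell_\eta(x)}\,dw,$$
and its analogue for the left tail.

Let $J_m=[-C_0\log m,C_0\log m]$, with $C_0\ge1$ such that $P_\eta(J_m^c)\le Cm^{-4}$ on $K$. For tame $\varphi$, any interval $A$ and any probability $G$, integration by parts gives
$$\Big|\int_{A\cap J_m}\varphi\,dG-\int_A\varphi\,dP_0\Big|\le C\big(\|F_G-F_0\|_\infty+m^{-1}\big)(\log m)^C.\tag{5}$$

Put $r_n=n^{-1/2}\log n$ and
$$\Omega_n=\{\|\hat F_n-F_0\|_\infty\le r_n,\ X_1,\dots,X_n\in J_n\}.$$
Then
$$P_0\Big(\bigcup_{n\ge N}\Omega_n^c\Big)\le CN^{-2}.\tag{6}$$
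On $\Omega_n$, (5) shows that empirical means of tame functions, restricted to intervals, are within $\tilde O(n^{-1/2})$ of their expectations.

**Lemma 5** *For each of the three embeddings and each shape, the set $\{\eta\in K:\|F_{\eta,\psi}-F_0\|_\infty\le t\}$ has diameter at most $Ct$.*

*Proof.* For (4) this follows from the choice of $Q$. For (1), the distance equals $\|F_g-F_0\circ F_\eta^{-1}\|_\infty$, where $F_g$ is the distribution function of $g$. It suffices to apply (3) to the functions $\eta\mapsto F_0(F_\eta^{-1}(u))$.

For (2), we may take $t$ small. Let $\eta,\eta'$ be in the set, with corresponding laws $P,P'$, and put $D=\ell_\eta-\ell_{\eta'}$. Apply (3) to $\eta\mapsto\ell_\eta(x)-\ell_\eta(0)$, and use $|\partial_xD|\le C|\eta-\eta'|$ on compact sets. We obtain intervals $U_1,U_2$, from a fixed finite list, with
$$\inf_{U_1}D-\sup_{U_2}D\ge c|\eta-\eta'|.$$
Since $dP/dP'\propto e^D$,
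$$c|\eta-\eta'|\le\log\frac{P(U_1)P'(U_2)}{P'(U_1)P(U_2)}\le Ct.\qquad∎$$

**Marginal likelihoods.** Let $M_n^0$ and $M_n$ be the numerator and denominator of $B_n$, each divided by $\prod_if_0(X_i)$. Then $M_n$ is a $P_0$-martingale of mean one.

Call $(\eta,\psi)$ *far* if $\|F_{\eta,\psi}-F_0\|_\infty>2r_n$, and *near* otherwise. By a change of measure and DKW, the far part of $M_n$ satisfies $E_0[1_{\Omega_n}M_n^{\rm far}]\le2e^{-2\log^2n}$. Hence
$$R=\sum_{n\ge2}n^{1+d/2}\,1_{\Omega_n}M_n^{\rm far}\qquad\text{satisfies}\qquad E_0R\le C.$$

Set
$$I_\eta=\operatorname{Var}_0\sigma_\eta,\qquad\Delta_n(\eta)=n^{-1/2}\sum_{i\le n}\sigma_\eta(X_i),\qquad\chi_n(\eta)=\Delta_n(\eta)^TI_\eta^{-1}\Delta_n(\eta).$$
For (4), only the value $\eta=\eta_0$ is used, with $\sigma_{\eta_0}=s_{\eta_0}$. On $\Omega_n$ we have $\Delta_n=\tilde O(1)$. For $h=\tilde O(n^{-1/2})$, Taylor's formula gives
$$\sum_i(\ell_{\eta_0+h}-\ell_{\eta_0})(X_i)=\sqrt n\,h\cdot\Delta_n(\eta_0)-\tfrac n2h^TI_{\eta_0}h+\tilde O(n^{-1/2}).$$
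Integrate over $|h|\le n^{-1/2}(\log n)^{C}$, with $C$ large. On $\Omega_n$ this gives
$$M_n^0\ge(1-\tilde O(n^{-1/2}))\Lambda_n,\qquad\Lambda_n=(2\pi/n)^{d/2}\pi_0(\eta_0)(\det I_{\eta_0})^{-1/2}e^{\chi_n(\eta_0)/2}.\tag{7}$$
In particular, on $\Omega_n$,
$$M_n^{\rm far}/M_n^0\le CR/n.\tag{8}$$
Now apply Lemma 5 and the bound on the far part to the shape $g\equiv1$. With the same expansion, this shows that almost surely
$$M_n^0\le2\Lambda_n\quad\text{for all large }n.\tag{9}$$

**Iterated logarithm.** The random function $\eta\mapsto\sigma_\eta(X_1)$ is centred, and its supremum and Lipschitz constant on $K$ are square integrable. It therefore satisfies the central limit theorem and the compact law of the iterated logarithm in $C(K;\mathbb R^d)$ (Ledoux and Talagrand, 1991, Chapters 8, 10 and 14). That is, $\Delta_n/\sqrt{2\log\log n}$ is almost surely relatively compact, with cluster set $\{\eta\mapsto P_0(\sigma_\eta\varphi):P_0\varphi^2\le1\}$. Consequently, almost surely,
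$$\limsup_n\frac{\chi_n(\eta)-\chi_n(\eta_0)}{2\log\log n}=\theta(\eta)\ \text{ for all }\eta\in K,\qquad\limsup_n\max_{\eta\in K}\frac{\chi_n(\eta)-\chi_n(\eta_0)}{2\log\log n}=\kappa.\tag{10}$$

**Lemma 6** *Suppose $\sup_{\pi_1}P_0(\inf_{n\ge N}B_n\le\alpha)\le C\alpha+CN^{-2}$ for all $\alpha$ and all large $N$. Then (OS) holds. Moreover, (OS) always implies (SC).*

*Proof.* For fixed $n$, Markov's inequality gives $P_0(B_n\le\alpha)\le\sqrt\alpha+P_0(M_n^0\le\sqrt\alpha)$. This tends to $0$ with $\alpha$, uniformly in $\pi_1$. The first claim follows by letting $\alpha\to0$ and then $N\to\infty$.

For the second, let $w_\varepsilon=\pi_1(\delta\le\varepsilon)$, so that $w_\varepsilon\to0$ as $\varepsilon\to0$. By (6) and (8), the shapes with $\delta>\varepsilon$ contribute $o(1)$ to $1/B_n$ almost surely. If $w_\varepsilon=0$ we are done. Otherwise let $B_n^\varepsilon$ be the Bayes factor for $\pi_1(\cdot\mid\delta\le\varepsilon)$. For $y>0$,
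$$P_0(\limsup_n1/B_n>y)\le P_0(\inf_nB_n^\varepsilon\le w_\varepsilon/y),$$
and the right side tends to $0$ with $\varepsilon$ by (OS). ∎

### 5.2. Domination by a martingale

We treat (2) as the case $k=1$, $Q\equiv1$ of (4).

**Proposition 7** *Consider (2) or (4). There is $\delta_0>0$ with the following property. To each shape with $\delta(\psi)\le\delta_0$ one can measurably associate a probability density $f^*_\psi$, depending on neither $n$ nor $\pi_1$, such that on $\Omega_n$*
$$\frac1{B_n}\le\rho_n\int_{\delta(\psi)\le2r_n}\prod_{i\le n}\frac{f_\psi^*(X_i)}{f_0(X_i)}\,d\pi_1(\psi)+\frac{CR}n.$$
*For (2), $\rho_n=C\exp\{\frac12\max_{\eta\in K}(\chi_n(\eta)-\chi_n(\eta_0))\}$. For (4), $\rho_n=1+\tilde O(n^{-1/2})$.*

The density $f^*_\psi$ is obtained by truncating a point of the sheet and tilting it until the score has nearly mean zero. Matching means within an exponentially tilted alternative is also used, to construct e-values, by Grünwald et al. (2024).

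*Proof.* **Construction of $f^*_\psi$.** Fix $\psi$ with $\delta=\delta(\psi)\le\delta_0$. Let $\eta_1$ be a minimizer in the definition of $\delta$, chosen measurably by the measurable maximum theorem. Write
$$Q_j=Q_j(\eta_1,v),\qquad z_j=\nabla_\eta\log Q_j(\eta_1,v),\qquad u_j=s_{\eta_1}-P_0(s_{\eta_1}\mid A_j),\qquad V_j=P_0(u_ju_j^T\mid A_j).$$
We have $Q_j=P_0(A_j)+O(\delta)$ and $\sum_jQ_jz_j=0$.

Let $\tau=u_j+z_j$ on $A_j$, so that $P_0\tau=O(\delta)$. Put
$$\sigma=\tau-P_0\tau,\qquad\Delta=n^{-1/2}\sum_i\sigma(X_i),\qquad I=\operatorname{Var}_0\sigma=\sum_jQ_j(V_j+z_jz_j^T)+O(\delta).$$
For (2), $\sigma=\sigma_{\eta_1}$. For (4), $(\eta_1,v)$ is within $C\delta$ of $(\eta_0,0)$, where $\sigma$ would equal $s_{\eta_0}$. In both cases $I^{-1}$ is uniformly bounded if $\delta_0$ is small.

Let $m=\lceil\delta^{-3}\rceil$. Let $G_j$ be the law with density $f_{\eta_1,\psi}$ conditioned on $A_j\cap J_m$, and let $G=\sum_jQ_jG_j$, with density $\tilde f$. The mass removed is $O(\delta)$, so $\|F_G-F_0\|_\infty\le C\delta$. By (5),
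$$\beta_j=\int u_j\,dG_j\qquad\text{and}\qquad\beta=\int\sigma\,dG=\sum_jQ_j\beta_j-P_0\tau$$
are $O(\delta\log^C(1/\delta))$. Define
$$f^*_\psi=\tilde f\,e^{-\beta^TI^{-1}\sigma}/Z,$$
where $Z$ is the normalizing constant. The exponent is $O(\delta\log^C(1/\delta))$ on $J_m$. Expanding it and using (5),
$$\log Z=-\tfrac12\beta^TI^{-1}\beta+O(\delta^3\log^C(1/\delta)).\tag{11}$$
If $\delta=0$, take $J_m=\mathbb R$. Then $G=P_0$, $\beta=0$, $f^*_\psi=f_0$, and the errors involving $\delta$ vanish.

**Likelihood along the sheet.** Suppose $\Omega_n$ holds and $(\eta,\psi)$ is near. Then $\delta\le2r_n$, so $\delta\log^C(1/\delta)=\tilde O(n^{-1/2})$ and $n\le m$. In particular all observations lie in $J_m$. By Lemma 5, $h=\eta-\eta_1$ is $\tilde O(n^{-1/2})$.

Let $D_j=\ell_\eta-\ell_{\eta_1}-P_0(\ell_\eta-\ell_{\eta_1}\mid A_j)$. Restricting the integral in (4) to $J_m$ gives
$$\frac{f_{\eta,\psi}(x)}{\tilde f(x)}\le\frac{Q_j(\eta,v)}{Q_j}\,\frac{e^{D_j(x)}}{\int e^{D_j}dG_j},\qquad x\in A_j\cap J_m.\tag{12}$$
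By Taylor's formula, $D_j=h\cdot u_j+|h|^2\varphi_j$, with $\varphi_j$ uniformly tame and $P_0(\varphi_j\mid A_j)=0$. Since $e^y-1-y\ge0$,
$$\int e^{D_j}dG_j\ge1+\int D_j\,dG_j+\int_{J_n}(e^{D_j}-1-D_j)\,dG_j
=1+h\cdot\beta_j+\tfrac12h^TV_jh+\tilde O(n^{-3/2}).$$
Here (5) is used on $J_m$ for the first integral and on $J_n$ for the second. This is why no control of the roughness or the tails of $g$ is needed.

The number $N_j$ of observations in $A_j$ is $nQ_j+\tilde O(\sqrt n)$. Therefore
$$N_j\log\int e^{D_j}dG_j\ge nQ_j\big(h\cdot\beta_j+\tfrac12h^TV_jh\big)-\tilde O(n^{-1/2}).$$
Also,
$$\sum_{X_i\in A_j}D_j(X_i)=h\cdot\sum_{X_i\in A_j}u_j(X_i)+\tilde O(n^{-1/2}).$$
Differentiating $\sum_jQ_j(\eta,v)=1$ twice in $\eta$ gives
$$\sum_jN_j\log\frac{Q_j(\eta,v)}{Q_j}=h\cdot\sum_jN_jz_j-\frac n2\sum_jQ_j(h\cdot z_j)^2+\tilde O(n^{-1/2}).$$
Substituting these three estimates in (12),
$$\sum_i\log\frac{f_{\eta,\psi}}{\tilde f}(X_i)\le h\cdot(\sqrt n\Delta-n\beta)-\frac n2h^TIh+\tilde O(n^{-1/2}).\tag{13}$$

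**Integration.** The exponential of the quadratic in (13) has integral, over $h\in\mathbb R^d$,
$$(2\pi/n)^{d/2}(\det I)^{-1/2}e^{\Delta^TI^{-1}\Delta/2}\,\exp\Big\{-\sqrt n\,\beta^TI^{-1}\Delta+\frac n2\beta^TI^{-1}\beta\Big\}.$$
By (11), the last factor is $(1+\tilde O(n^{-1/2}))\prod_i(f_\psi^*/\tilde f)(X_i)$. Now use the Lipschitz continuity of $\pi_0$ and (7). The near part of the sheet contributes to $1/B_n$ at most
$$(1+\tilde O(n^{-1/2}))\,\frac{\pi_0(\eta_1)}{\pi_0(\eta_0)}\Big(\frac{\det I_{\eta_0}}{\det I}\Big)^{1/2}e^{(\Delta^TI^{-1}\Delta-\chi_n(\eta_0))/2}\ \prod_i\frac{f^*_\psi}{f_0}(X_i).$$

For (2), the factor before the product is at most the stated $\rho_n$. For (4), $\sigma-s_{\eta_0}$ is centred and equals $\tilde O(n^{-1/2})$ times a tame function on each cell. Hence $\eta_1-\eta_0$, $I-I_{\eta_0}$ and $\Delta-\Delta_n(\eta_0)$ are all $\tilde O(n^{-1/2})$, and the factor is $1+\tilde O(n^{-1/2})$. Integrating over $\psi$ and adding (8) finishes the proof. ∎

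### 5.3. Proof of Theorem 4

The process
$$Y_n=\int_{\delta\le\delta_0}\prod_{i\le n}(f^*_\psi/f_0)(X_i)\,d\pi_1(\psi)$$
is a nonnegative $P_0$-martingale with mean at most one.

Let $N$ be large. Suppose that $\Omega_n$ holds for all $n\ge N$ and that $\inf_{n\ge N}B_n\le\alpha$. By Proposition 7,
$$\text{either}\quad \frac{CR}N\ge\frac1{\alpha\sqrt N}\qquad\text{or}\quad\sup_nY_n\ge\frac1\alpha\Big(1-C\frac{(\log N)^C}{\sqrt N}\Big).$$
Markov's inequality, Ville's inequality and (6) give (ii). Small $N$ are covered by enlarging $C$.

Lemma 6 now gives (SC). Trivial shapes contribute exactly their prior mass to $1/B_n$, and (SC) applies to the rest of $\pi_1$. This proves (i). ∎

### 5.4. Priors that attain the angle

**Lemma 8** *For (1) or (2), and $a\ge0$, there is $\pi_1\in\mathcal P_a$, none of whose sheets meets $\mathcal F$, for which $L\ge\kappa-a$ almost surely.*

*Proof.* Fix an interior point $\eta_1$ of $K$ and an integer $m\ge4$. Define a shape $g_m$ as follows.

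- For (1), let $g^\circ=(f_0/f_{\eta_1})\circ F_{\eta_1}^{-1}$, and let $g_m$ be the density proportional to $g^\circ(u)(1+m^{-1}1_{u>1/2})$.
- For (2), let $g_m=(f_0/f_{\eta_1})(1+m^{-1}1_{x>0})$ on $J_m$, and $g_m=1/m$ elsewhere.

**Distance from the null.** Each $f_{\eta,g_m}$ has a jump at $x_*=F_\eta^{-1}(1/2)$ for (1), and at $x_*=0$ for (2). It is therefore not in $\mathcal F$.

Suppose $\|F_{\eta,g_m}-F_0\|_\infty$ is below a small constant. Then the normalizing factor in (2) is bounded above and below, as is seen from the mass of $[-1,1]$. For both embeddings, the jump is then at least $c/m$, and the density has a bounded derivative on each side near $x_*$. The second difference of $F_{\eta,g_m}-F_0$ at $x_*$, with step $t$, is thus at least $ct/m-Ct^2$. Taking $t$ to be a small multiple of $1/m$,
$$\delta(g_m)\ge c\,m^{-2},\quad\text{uniformly in }\eta_1.\tag{14}$$

**Likelihood.** We claim that on $\Omega_n$, for $\sqrt m\le n\le m$ and $h=\eta-\eta_1=\tilde O(n^{-1/2})$,
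$$\sum_i\log\frac{f_{\eta,g_m}}{f_0}(X_i)\ge\sqrt n\,h\cdot\Delta_n(\eta_1)-\frac n2h^TI_{\eta_1}h-C.\tag{15}$$

For (2), put $D=\ell_\eta-\ell_{\eta_1}-P_0(\ell_\eta-\ell_{\eta_1})$. On $J_m$,
$$\frac{f_{\eta,g_m}}{f_0}\ge\frac{e^D}{(1+m^{-1})\int_{J_m}e^DdP_0+C/m}.$$
Since $\log m\le2\log n$, we have $\int_{J_m}e^DdP_0\le1+\frac12h^TI_{\eta_1}h+\tilde O(n^{-3/2})$. Also $\sum_iD(X_i)=\sqrt n\,h\cdot\Delta_n(\eta_1)+\tilde O(n^{-1/2})$. This proves (15) for (2).

For (1), $f_{\eta,g_m}\ge p_\eta/(1+m^{-1})$, where $p_\eta=f_{\eta,g^\circ}$ and $p_{\eta_1}=f_0$. With $y=F_{\eta_1}^{-1}(F_\eta(x))$,
$$\log p_\eta(x)=\ell_\eta(x)+(\ell_{\eta_0}-\ell_{\eta_1})(y),\qquad\nabla_\eta y=-\xi_\eta(x)\,e^{\ell_\eta(x)-\ell_{\eta_1}(y)}.$$
For $x\in J_n$, this gradient is $\tilde O(1)$ as long as $|y-x|\le n^{-1/3}$. By continuity along the segment from $\eta_1$ to $\eta$, we get $y-x=\tilde O(n^{-1/2})$. Differentiating further, the $\eta$-derivatives of $\log p_\eta$ up to order three are $\tilde O(1)$ on $J_n$.

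At $\eta_1$, the gradient of $\log p_\eta$ is $\sigma_{\eta_1}$ and its Hessian is tame. The distribution function of $p_\eta$ is $F_0(y)$, whose first two $\eta$-derivatives at $\eta_1$ vanish as $x\to\pm\infty$. Hence the gradient has $P_0$-mean zero and the Hessian has $P_0$-mean $-I_{\eta_1}$. Taylor's formula now gives (15) for (1).

Integrate (15) in $h$ and use (9). Almost surely, for all large $n$ and all $m\in[n,n^2]$, the point mass at $g_m$ gives
$$1/B_n\ge c\,e^{(\chi_n(\eta_1)-\chi_n(\eta_0))/2}.\tag{16}$$

**The prior.** Let $(\eta^{(i)})_{i\ge1}$ be dense in the interior of $K$, and let $m_l=2^{2^l}$ for $l\ge1$. Give weight proportional to $2^{-i}l^{-2}2^{-al}$ to the shape $g_{m_l}$ built from $\eta_1=\eta^{(i)}$. By (14), this prior is in $\mathcal P_a$.

For $m_{l-1}\le n\le m_l$, that weight is at least $c\,2^{-i}(\log n)^{-a}(\log\log n)^{-2}$. By (16) and (10), $L\ge\theta(\eta^{(i)})-a$ for every $i$. Since $\theta$ is continuous, $L\ge\kappa-a$. ∎

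### 5.5. Proof of Theorem 2

(i) By Lemma 8, only the upper bound remains. For $m_l\le n\le m_{l+1}$ and $l$ large, the integral in Proposition 7 is at most
$$Y_n^{(l)}=\int_{\delta\le2r_{m_l}}\prod_{i\le n}(f^*_\psi/f_0)(X_i)\,d\pi_1(\psi).$$
This is a martingale in $n$ with mean $O(2^{-al})$. By Ville's inequality and the Borel–Cantelli lemma, almost surely $\sup_nY_n^{(l)}\le l^22^{-al}$ for all large $l$. By (10), $\rho_n\le(\log n)^{\kappa+o(1)}$. The term $CR/n$ is negligible, so $L\le\kappa-a$.

(ii) The equality $\kappa=0$ means that the space $S$ spanned by $1$ and the components of $s_\eta$ is the same for all $\eta\in K$. In that case, integration along segments gives $\ell_\eta-\ell_{\eta_0}\in S$. So the family is exponential on $K$, with statistic $s_{\eta_0}$. Conversely, in an exponential family with a $d$-dimensional statistic $T$, each of these spaces is contained in $\operatorname{span}(1,T)$, and equals it by dimension.

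If $\kappa=0$, then $\chi_n(\eta)$ does not depend on $\eta$, so $\rho_n=C$. The argument of Section 5.3 gives the hypothesis of Lemma 6, and hence (OS) and (SC). If $\kappa>0$, part (i) with $a=0$ shows that (SC) fails, and then (OS) fails by Lemma 6. ∎

### 5.6. Proof of Theorem 1

(ii) The lower bound is Lemma 8. The map $\xi\mapsto(f_0\xi)'/f_0$ is injective on tame functions, because $f_0\xi$ vanishes at infinity. Hence $\kappa=0$ exactly when $\mathfrak g_\eta$ is constant on $K$.

For the upper bound, let $N=2^l$, $t_N=(2\log\log N/N)^{1/2}$ and $E_N=\{\|\hat F_N-F_0\|_\infty\le t_N\}$. By DKW and Borel–Cantelli, $E_N$ holds for all large $l$ almost surely.

A distribution at Kolmogorov distance $t$ from $F_0$ gives $E_N$ probability at most $2e^{-2N(t-t_N)_+^2}$. By Lemma 5, the $\pi_0$-integral of this bound along any sheet is at most $Ct_N^d$. If $\delta(g)>2r_N$, the integral is at most $2e^{-2\log^2N}$. The martingale $(1_{E_N}M_n)_{n\ge N}$ therefore has mean $O(t_N^d(\log N)^{-a})$.

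By Ville's inequality and Borel–Cantelli, for each $\varepsilon>0$, almost surely
$$\sup_{n\ge N}M_n\le t_N^d(\log N)^{1+\varepsilon-a}\quad\text{for all large }l.$$
Using (7) for $N\le n\le2N$ gives $L\le1-a$.

(i) Lemma 6 shows that (b) implies (a). If (c) fails, choose $K$ containing two points with different $\mathfrak g_\eta$. Then (ii) with $a=0$ contradicts (a). It remains to prove the bound $C\alpha$ under (c).

**The local group.** Let $\zeta_1,\dots,\zeta_d$ be a basis of $\mathfrak g$, and write $\zeta_j=w_j(\eta)\cdot\xi_\eta$. The $w_j$ are smooth, pointwise independent vector fields on $\Theta$. For small $t\in\mathbb R^d$, let $\phi_t$ be the time-one flow of $\sum_jt_jw_j$, defined on a neighbourhood of $K$.

We have $\nabla_\eta F_\eta^{-1}(u)=\xi_\eta(F_\eta^{-1}(u))$. Along a flow line, $y=F_\eta^{-1}(u)$ therefore solves $\dot y=\sum_jt_j\zeta_j(y)$. By uniqueness of solutions, the increasing diffeomorphism
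$$\Gamma_t=F_{\phi_t(\eta)}^{-1}\circ F_\eta$$
does not depend on $\eta$. It carries the law $P_{\eta,g}$ to $P_{\phi_t(\eta),g}$ for every $g$.

The same relation between $w_j$ and $\zeta_j$ passes to brackets. Thus $[\zeta_i,\zeta_j]=[w_i,w_j](\eta)\cdot\xi_\eta\in\mathfrak g$, as used in Remark 1.

**Randomization.** Let $t$ be uniform on a small ball about $0$, independently of the data, and let $\nu$ be the law of $\phi_t(\eta_0)$. It has a bounded density supported near $\eta_0$. Let $K^+\subset\Theta$ be a compact neighbourhood of $K$. If the ball is small enough, then for every $t$ in it the image of the prior under $\phi_t$ satisfies
$$c\,\nu\le(\phi_t)_*\pi_0\le C\,\mathrm{Leb}|_{K^+}.\tag{17}$$
Define
$$W_n(x)=\frac{\int_{K^+}\int\prod_{i\le n}f_{\eta,g}(x_i)\,d\pi_1(g)\,d\eta}{\int\prod_{i\le n}f_\eta(x_i)\,d\nu(\eta)}.$$
Apply $\Gamma_t$ to every observation and $\phi_t$ to the parameter in both terms of $B_n$. The Jacobians of $\Gamma_t$ cancel, and (17) gives
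$$1/B_n(X)\le C\,W_n(\Gamma_tX)\quad\text{for all }n.$$
The sequence $\Gamma_tX$ has law $\int P_\eta^\infty\,d\nu(\eta)$. Under this law, $W_n$ is a nonnegative martingale with mean $\mathrm{Leb}(K^+)$. Ville's inequality gives $P_0(\inf_nB_n\le\alpha)\le C\alpha$. ∎

## REFERENCES

Berger, J. O. and Guglielmi, A. (2001). Bayesian and conditional frequentist testing of a parametric model versus nonparametric alternatives. *J. Amer. Statist. Assoc.* **96**, 174–184.

Berger, J. O., Pericchi, L. R. and Varshavsky, J. A. (1998). Bayes factors and marginal distributions in invariant situations. *Sankhyā A* **60**, 307–321.

Chib, S. and Kuffner, T. A. (2016). Bayes factor consistency. arXiv:1607.00292.

Dass, S. C. and Lee, J. (2004). A note on the consistency of Bayes factors for testing point null versus non-parametric alternatives. *J. Statist. Plann. Inference* **119**, 143–152.

Doss, H. (1985). Bayesian nonparametric estimation of the median; Part I. *Ann. Statist.* **13**, 1432–1444.

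Efron, B. (1975). Defining the curvature of a statistical problem. *Ann. Statist.* **3**, 1189–1242.

Ghosal, S., Lember, J. and van der Vaart, A. (2008). Nonparametric Bayesian model selection and averaging. *Electron. J. Stat.* **2**, 63–89.

Grünwald, P., Lardy, T., Hao, Y., Bar-Lev, S. K. and de Jong, M. (2024). Optimal e-values for exponential families: the simple case. Preprint.

Hairault, A., Robert, C. P. and Rousseau, J. (2022). Evidence estimation in finite and infinite mixture models and applications. arXiv:2205.05416.

Hendriksen, A., de Heide, R. and Grünwald, P. (2021). Optional stopping with Bayes factors: a categorization and extension of folklore results, with an application to invariant situations. *Bayesian Anal.* **16**, 961–989.

Kadane, J. B., Schervish, M. J. and Seidenfeld, T. (1996). Reasoning to a foregone conclusion. *J. Amer. Statist. Assoc.* **91**, 1228–1235.

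Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.

Lenk, P. J. (2003). Bayesian semiparametric density estimation and model verification using a logistic-Gaussian process. *J. Comput. Graph. Statist.* **12**, 548–565.

Lindley, D. V. (1958). Fiducial distributions and Bayes' theorem. *J. Roy. Statist. Soc. B* **20**, 102–107.

Massart, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.* **18**, 1269–1283.

McVinish, R., Rousseau, J. and Mengersen, K. (2009). Bayesian goodness of fit testing with mixtures of triangular distributions. *Scand. J. Statist.* **36**, 337–354.

Olver, P. J. (1995). *Equivalence, Invariants, and Symmetry*. Cambridge University Press.

Pérez-Ortiz, M. F., Lardy, T., de Heide, R. and Grünwald, P. (2024). E-statistics, group invariance and anytime-valid testing. *Ann. Statist.* **52**, 1410–1432.

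Rousseau, J. (2007). Approximating interval hypothesis: p-values and Bayes factors. In *Bayesian Statistics 8*. Oxford University Press.

Verdinelli, I. and Wasserman, L. (1998). Bayesian goodness-of-fit testing using infinite-dimensional exponential families. *Ann. Statist.* **26**, 1215–1241.

Ville, J. (1939). *Étude critique de la notion de collectif*. Gauthier-Villars.
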